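# Consistency, Domain Size, and Positive Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of relations, or of probability distributions, is $k$-wise consistent if every $k$ of its members are marginals of a common object. It is globally consistent if all of them are. Atserias and Kolaitis studied these notions, up to normalization, for relations with values in a positive semiring $K$. For $k=2$, they showed that the hypergraphs on which the first notion implies the second do not depend on $K$, and that one family of counterexamples serves every $K$. We determine how far this independence extends.

For $k\ge 2$, let $q_K(k)$ be the least $q$ such that every hypergraph carrying a $k$-wise consistent but globally inconsistent collection of $K$-relations carries one with at most $q$ values per attribute. On every such hypergraph, we construct a counterexample with at most $2k+1$ values that works for all positive semirings at once. This bound is optimal up to a constant factor exactly when $K$ has a non-zero additive idempotent. For every other positive semiring, we construct counterexamples with $O(\sqrt k)$ values, and we show that this is optimal when addition in $K$ is cancellative. In particular, $q_K(k)$ is $\Theta(k)$ for database relations and $\Theta(\sqrt k)$ for probability distributions.

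## 1 Introduction

Tables in a database, marginal distributions in statistics, and the records of a Bell experiment all describe a system through overlapping parts. The parts may agree wherever they overlap and still fail to come from a single whole. Beeri, Fagin, Maier, and Yannakakis [BFMY83] proved that such a failure is impossible for relations precisely when the sets of attributes form an acyclic hypergraph. Vorob'ev [Vor62] had obtained the corresponding result for probability distributions.

Atserias and Kolaitis [AK20] explained this coincidence by proving one theorem for $K$-relations, where $K$ is any positive semiring. The semiring is irrelevant to their theorem in two ways. It does not affect which hypergraphs carry a counterexample. Nor does it affect the counterexample itself, which is a variant of a construction of Tseitin.

Comparing two parts at a time is the first level of a hierarchy. At level $k$, one asks that every $k$ parts be jointly consistent. For ordinary relations, Gyssens [Gys86] showed that this implies global consistency precisely when the *degree of cyclicity* of the hypergraph is at most $k$ (see also [JCG94]). Later work on bags and on monoids [AK21, AK23] also considers $k$-wise consistency, but its characterizations concern the case $k=2$.

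In these characterizations, a counterexample may use as many values per attribute as it needs. The construction in [AK20], for instance, uses $n-1$ values on the hypergraph of all $(n-1)$-element subsets of $n$ attributes. Small domains, however, can make local consistency more powerful. This is known for constraint networks [Dec92] and for Bell experiments [ZG26]. How many values does a counterexample at level $k$ need? Is there a bound that does not depend on the hypergraph, and does the best bound depend on the semiring?

We answer these questions. Let $q_K(k)$ be the least number of values per attribute that suffices on every hypergraph carrying a counterexample of $K$-relations at level $k\ge2$. We first show that both forms of independence survive at every level. The hypergraphs that carry a counterexample are the same for all positive semirings, and each of them carries a single counterexample, with at most $2k+1$ values, that works for all positive semirings. We then show that the independence ends there:

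- If $K$ has a non-zero element $e$ with $e+e=e$, as the Boolean and the tropical semirings do, then $\lfloor k/2\rfloor\le q_K(k)\le 2k+1$.
- If $K$ has no such element, then $q_K(k)\le 9\lceil\sqrt k\,\rceil+8$.
- If addition in $K$ is cancellative, as it is for bags, probabilities, and provenance polynomials, then $q_K(k)>\sqrt{k/2}$.

The upper bounds place no restriction on the number or the size of the hyperedges. We are not aware of an earlier bound on $q_K(k)$ for general $k$, even for ordinary relations.

Most of the work lies in the two constructions, and we close this section by describing the tools behind them. We reduce to a minimal obstruction and build it from one hyperedge by adding *ears*. The ears let us route a path back to the first hyperedge while avoiding any one of the other hyperedges, and each attribute needs only a few pointers to do so. This is a hypergraph analogue of the ear decompositions and independent spanning trees of 2-connected graphs [IR88]. An inclusion–exclusion sum over these routings transfers a discrepancy between two chosen relations without changing any other relation. This gives the bound $2k+1$.

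To reach $O(\sqrt k)$, we must compress both the name of the relation that receives the discrepancy and the pointers. We split the name into two halves, which meet at that relation along an $st$-numbering [LEC67]. We then show that only $O(\sqrt k)$ ears need many pointers. At those ears we replace the pointers by three bits that cannot be pairwise different. The bits are weighted by the familiar signed distribution for Specker's triangle, an instance of the negative probabilities studied in [AB11]. The negative weights disappear from the final counterexample.

## 2 Valued Relations and Prime Hypergraphs

Throughout, $k\ge2$ is an integer and $[m]=\{1,\dots,m\}$.

### 2.1 Consistency of $K$-Relations

**Valued Relations.** We follow [AK20]. A commutative semiring $K$ with $0\ne1$ is *positive* if sums and products of non-zero elements are non-zero. From now on, $K$ is a positive semiring. An *idempotent* of $K$ is an element $e$ with $e+e=e$. We call $K$ *cancellative* if $a+c=b+c$ implies $a=b$.

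A *$K$-relation* $R(X)$ is a finitely supported map from $X$-tuples to $K$. Its support is denoted by $R'$. For $Y\subseteq X$, the *marginal* $R[Y]$ assigns to each $Y$-tuple the sum of the values of its extensions. We use the same notation for integer-valued functions on tuples. A *bag* is an $\mathbb N$-relation. The map $n\mapsto n\cdot1$ turns a bag into a $K$-relation with the same support, and it commutes with marginals.

Write $R\equiv S$ if $aR=bS$ for some non-zero $a,b\in K$. A collection of $K$-relations $R_i(X_i)$ is *globally consistent* if some $K$-relation $T$, called a *witness*, satisfies $T[X_i]\equiv R_i$ for all $i$. It is *$k$-wise consistent* if every subcollection with at most $k$ members is globally consistent. We add the word *strictly* when $\equiv$ is replaced by equality.

A *$k$-counterexample* is a collection that is $k$-wise consistent but not globally consistent. The domains of the attributes are not fixed in advance. A collection *uses at most $q$ values* if, for each attribute, at most $q$ values occur in the supports.

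**Lemma 1** ([AK20, Lemmas 1, 2, and 7]). *Marginals compose, and the support of a marginal is the projection of the support. The relation $\equiv$ is an equivalence relation that preserves supports and is preserved by marginals. Two $K$-relations $R(X)$ and $S(Y)$ are globally consistent if and only if $R[X\cap Y]\equiv S[X\cap Y]$.*

**Fractions.** Let $\hat K$ consist of the fractions $a/b$ with $a,b\in K$ and $b\neq0$, where $a/b=a'/b'$ if $cab'=ca'b$ for some $c\ne0$. This is a positive semiring in which all non-zero elements are invertible. The homomorphism $a\mapsto a/1$ sends only $0$ to $0$. By definition, $1+1=1$ holds in $\hat K$ if and only if $K$ has a non-zero idempotent. The *normalization* of a non-empty $K$-relation is its image over $\hat K$, divided by the sum of its values.

**Lemma 2.** *A collection of non-empty $K$-relations is globally consistent if and only if their normalizations are strictly globally consistent over $\hat K$.*

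*Proof.* We have $R\equiv S$ if and only if the images of $R$ and $S$ are proportional. For the "if" direction, multiply together the finitely many elements $c$ that certify the equalities of fractions. Thus the normalization of a witness is a strict witness for the normalizations. Conversely, clearing the denominators of a strict witness over $\hat K$ gives a witness over $K$. ∎

In particular, for $K=\mathbb R^{\ge0}$ we recover the usual consistency of probability distributions. Note also that if one member of a pairwise consistent collection is empty, then all are, and the collection is globally consistent.

### 2.2 Prime Hypergraphs

**Faces and Facets.** Let $H$ be a finite hypergraph on a set $V$ of attributes, each of which lies in some hyperedge. A collection *over $H$* has one member for each hyperedge. A *face* is a subset of a hyperedge, and a *facet* is a maximal face. Two vertices are *adjacent* if they form a face. Connectedness of a set of vertices refers to this adjacency, and the empty set counts as connected. For non-empty $W\subseteq V$, let $H[W]$ be the hypergraph on $W$ whose hyperedges are the maximal ones among the faces contained in $W$.

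Call $H$ *prime* if $V\setminus F$ is connected for every face $F$. Define
$$c(H)=\max\{\text{number of facets of }H[W] : H[W]\text{ is prime}\}.$$
This parameter plays the role of Gyssens's degree of cyclicity, which is defined through hinges. We will not use his results.

*Example 1.* If $S$ is a minimal non-face with $|S|\ge3$, then all vertices of $S$ are adjacent, so $H[S]$ is prime and has $|S|$ facets. For $n\ge2$, let $\Gamma_n$ be the graph with vertices $A,B,M_1,\dots,M_n$ and edges $AM_l$ and $M_lB$ for $l\in[n]$. It stays connected when a vertex, or both ends of an edge, are removed. Hence it is prime, and $c(\Gamma_n)=2n$. ⊣

**Lemma 3.** *If $c(H)\le k$, then every $k$-wise consistent collection of $K$-relations over $H$ is globally consistent.*

*Proof.* Let the members of the collection be $R_i(X_i)$. By induction on $|W|$, we find $T(W)$ with $T[X_i\cap W]\equiv R_i[X_i\cap W]$ for all $i$.

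Suppose that $H[W]$ is prime. Its facets are the sets $X_j\cap W$ for $j$ in some set $J$ of at most $k$ indices. Let $T$ be the marginal on $W$ of a witness for the $R_j$ with $j\in J$. Each set $F=X_i\cap W$ lies in some $X_j$ with $j\in J$, and then $T[F]\equiv R_j[F]\equiv R_i[F]$ by Lemma 1.

Otherwise, $W$ is the union of two proper subsets $W_1$ and $W_2$ such that $F=W_1\cap W_2$ is a face and every face contained in $W$ lies in $W_1$ or in $W_2$. Take $T_1(W_1)$ and $T_2(W_2)$ from the induction hypothesis, and choose $j$ with $F\subseteq X_j$. Then $T_1[F]\equiv R_j[F]\equiv T_2[F]$. By Lemma 1, the pair $T_1,T_2$ has a witness, and this witness serves as $T$. ∎

**Critical Hypergraphs.** Call $H$ *critical* if all its hyperedges are facets, it is prime with more than $k$ facets, and no $H[W]$ with $W\ne V$ is prime with more than $k$ facets. If $c(H)>k$, then some $H[W]$ is critical.

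A collection over $H[W]$ extends to one over $H$ by the padding used in [AK20, Lemmas 15 and 16]. For each hyperedge $X$ of $H$, choose a facet of $H[W]$ containing $X\cap W$. Take the marginal of its relation on $X\cap W$, and give each attribute in $X\setminus W$ one fixed value. Witnesses are padded in the same way, so strict $k$-wise consistency is preserved. Every facet of $H[W]$ has the form $X\cap W$, so a global witness for the new collection yields one for the old collection. Padding also commutes with the map from bags to $K$-relations. It is therefore enough to construct our counterexamples on critical hypergraphs.

## 3 The Structure of Critical Hypergraphs

In this section, $H$ is a critical hypergraph with facets $X_0,X_1,\dots,X_m$, where $m\ge k$. An *outer face* is a subset of some $X_i$ with $i\ge1$. For $D\subseteq V$, let $\partial D$ be the set of vertices outside $D$ that have a neighbor in $D$.

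**Lemma 4.** *If $D$ is a connected component of $V\setminus W$ and $\partial D$ is a face, then $\partial D=W$. Consequently, every vertex of a facet has a neighbor outside that facet, and so lies in at least two facets.*

*Proof.* The set $D$ is a component of $V\setminus\partial D$, which is connected because $H$ is prime. Hence $D=V\setminus\partial D$, and $\partial D=W$. For the second statement, let $W$ be the facet. ∎

### 3.1 Ears and Routes

**Ears.** We build sets $X_0=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_L=V$. Say that a face $Y$ is *attached* to a vertex $x\notin Y$ if $Y\cup\{x\}$ is a face. Given $W_{s-1}\ne V$, pick a component $D$ of $V\setminus W_{s-1}$. We choose faces $Y_1,\dots,Y_{n_s}\subseteq W_{s-1}$, each attached to some vertex of $D$, as follows.

- If $s=1$, then $D=V\setminus X_0$. Put $n_1=2$. Let $Y_1$ be maximal among the sets $X_i\cap X_0$ with $i\geq1$, and let $Y_2$ consist of one vertex of $X_0\setminus Y_1$. The face $Y_1$ is attached to each vertex of $X_i\setminus X_0$, and $Y_2$ is attached to a vertex of $D$ by Lemma 4.
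- If $s\ge2$, then $W_{s-1}$ is not a face, so $\partial D$ is not a face by Lemma 4. Each singleton in $\partial D$ is attached to a vertex of $D$. We can thus choose the faces so that their union is not a face and $n_s$ is as small as possible. Let $S_s$ be a minimal non-face inside this union. Its singletons are an admissible choice, so $|S_s|\ge n_s$.

In both cases, no outer face contains all the $Y_l$. Let $C_s$ be a minimal connected subset of $D$ such that every $Y_l$ is attached to a vertex of $C_s$. Put $W_s=W_{s-1}\cup C_s$. We call $C_s$ an *ear* and $n_s$ its *width*.

For $s\ge2$, every vertex of $S_s$ has a neighbor in $C_s$, and $S_s\not\subseteq X_0$. By induction, every $W_s\setminus X_0$ is connected.

**Routes.** A *route* on $C_s$ is a map that sends each $v\in C_s$ either to a neighbor of $v$ in $C_s$ or to one of the $Y_l$ attached to $v$, and that has no cycles. Starting at $v$, a route visits some vertices and ends in a face. The route is *open at $v$ for $F$* if none of the visited vertices lies in $F$ and the final face is not contained in $F$.

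**Lemma 5.** *Each ear $C_s$ has routes $\rho_1,\dots,\rho_{n_s}$ and routes $\uparrow,\downarrow$, with $\uparrow$ among the $\rho_l$, such that the following hold for every outer face $F$ and every $v\in C_s\setminus F$.*

1. *If $F\cap C_s=\emptyset$, then some $\rho_l$ is open at $v$ for $F$.*
2. *If $F\cap C_s\neq\emptyset$, then $\uparrow$ or $\downarrow$ is open at $v$ for $F$.*

*Proof.* Choose $x_l\in C_s$ to which $Y_l$ is attached. Let $\rho_l$ follow a breadth-first search tree of $C_s$ towards the root $x_l$, and then end in $Y_l$. Since some $Y_l$ is not contained in $F$, Part 1 holds.

If $|C_s|=1$, then Part 2 is vacuous, and we let both $\uparrow$ and $\downarrow$ be $\rho_1$. Assume that $|C_s|\ge2$. By the minimality of $C_s$, each vertex $u$ for which $C_s\setminus\{u\}$ is connected has a *private* face, that is, some $Y_l$ attached to $u$ and to no other vertex of $C_s$. Fix such a vertex $u$ and a private face $Y_l$ of it. Then $x_l=u$, and we let $\uparrow$ be $\rho_l$. In the tree of $\rho_l$, let $\downarrow$ send each vertex to one of its children, and send each childless vertex to a private face of its own.

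Suppose that $F$ meets $C_s$. If $F$ contains a private face of a vertex $u'$, then this face is attached to every vertex of $F\cap C_s$, so $u'\in F$. Hence each of $\uparrow$ and $\downarrow$ is open at $v$ unless it visits a vertex of $F$. If both do, then $F$ contains a proper ancestor and a proper descendant of $v$. These two vertices are adjacent and their depths differ by at least two, which is impossible in a breadth-first search tree. ∎

**Lemma 6.** *Every ear has width at most $k$, and the widths that are at least $3$ add up to at most $2k$.*

*Proof.* We have $n_1=2\le k$. For $s\ge2$, the set $S_s$ is a proper subset of $V$. Criticality and Example 1 give $n_s\le|S_s|\le k$. For the second claim, we may assume that $L\ge2$.

Let $f_s$ be the number of facets of $H[W_s]$. Then $f_0=1$. Also $f_s\ge f_{s-1}$, because a face contains at most one facet of $H[W_{s-1}]$.

We claim that $f_s\ge f_{s-1}+n_s$ when $n_s\ge3$. Let $D$ be the component chosen at step $s$. No facet $Y$ of $H[W_{s-1}]$ is attached to a vertex of $D$, since otherwise $Y$ and a singleton from $\partial D\setminus Y$ would show that $n_s\le2$. So all these facets remain facets of $H[W_s]$. Each face $Y_l\cup\{x_l\}$ lies in a further facet of $H[W_s]$. Two of them cannot lie in the same facet, since the two sets $Y_l$ could then be replaced by their union. This proves the claim.

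Next we show that $f_{L-1}\le k+1$. Let $C=W_{L-1}\setminus X_0$ and $W=C\cup(X_0\cap\partial C)$. We check that $H[W]$ is prime. Let $F\subseteq W$ be a face.

If $F\subseteq X_0$, then $W\setminus F$ is connected, because $C$ is connected and every other vertex of $W$ has a neighbor in $C$. Otherwise, $F$ is an outer face. By Lemma 5, from any vertex of $C_s\setminus F$ we can walk inside $C_s\setminus F$ and then step into $W_{s-1}\setminus F$. By repeating this, every vertex of $C\setminus F$ reaches $X_0$ within $W\setminus F$. All vertices of $X_0$ are adjacent, so $W\setminus F$ is connected.

Since $W\neq V$, criticality shows that $H[W]$ has at most $k$ facets. Every facet of $H[W_{L-1}]$ other than $X_0$ meets $C$, and is therefore a facet of $H[W]$. Thus $f_{L-1}\le k+1$.

It follows that the widths $n_s\ge3$ with $s<L$ add up to at most $k$. The last ear contributes at most $k$ more. ∎

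### 3.2 Markings

Fix an integer threshold $\theta\ge2$. An ear is *wide* if its width exceeds $\theta$, and *narrow* otherwise. The first ear is always narrow. Each vertex is given a set of *marks*:

- A vertex of $X_0$ has the single mark $1$.
- A vertex of a narrow ear $C_s$ has the marks $1,\dots,n_s+1$, which name the routes $\rho_1,\dots,\rho_{n_s},\downarrow$.
- A vertex of a wide ear has the marks $1$ and $2$, which name $\uparrow$ and $\downarrow$, and a further mark $3$.

No vertex has more than $\theta+1$ marks. A *marking* $\mu$ assigns to each vertex either $0$ or one of its marks. It is *legal* if the following hold for every ear $C_s$ and every $v\in C_s$.

- Suppose that $\mu(v)$ names a route $\rho$. If $\rho(v)$ is a vertex, then $\mu(\rho(v))\ge\mu(v)$. If $\rho(v)$ is a face, then $\mu$ is non-zero at some vertex of that face.
- If $C_s$ is wide and $\mu(v)=3$, then all neighbors of $v$ in $C_s$ have mark $3$.

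Each condition involves only the vertices of one face. Hence a marking that agrees on each facet with some legal marking is itself legal. The zero marking is legal, and so is the pointwise maximum of two legal markings.

**Lemma 7.** *The following statements hold.*

1. *If a legal marking is non-zero but vanishes on $X_0$, then there is a wide ear $C_s$ such that the marking vanishes on $W_{s-1}$ and is non-zero at every vertex of $C_s$.*
2. *For every outer face $F$, there is a legal marking $\mu_F$ whose set of zeros is exactly $F$.*

*Proof.* For Part 1, let $C_s$ be the first ear that contains a mark, and let $\ell$ be the largest mark in it. If $\ell$ named a route, then following this route would keep the mark $\ell$ and lead to a marked vertex of $W_{s-1}$. There is no such vertex. So $C_s$ is wide and $\ell=3$, and this mark spreads over the connected set $C_s$.

For Part 2, give the vertices of $X_0\setminus F$ the mark $1$. Give all vertices of a wide ear disjoint from $F$ the mark $3$. Give every other vertex $v\notin F$ the largest mark whose route is open at $v$ for $F$, which exists by Lemma 5. If this route leads from $v$ to a vertex, then it is open there too, so that vertex has a mark at least as large. If it leads to a face, then that face has a vertex outside $F$, and this vertex is marked. ∎

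For $i,j\in[m]$, put $F_{ij}=X_i$ if $i\ne j$, and put $F_{jj}=X_j\cap X_0$. For $I\subseteq[m]$, define
$$\mu_{I,j}=\max_{i\in I}\mu_{F_{ij}},$$
where the empty maximum is the zero marking. This marking is legal. Let $U_{I,j}$ be its set of zeros.

**Lemma 8.** *The following statements hold.*

1. *For $i\in[m]\setminus\{j\}$, the restriction of $\mu_{I,j}$ to $X_i$ does not depend on whether $i\in I$.*
2. *The restriction of $\mu_{I,j}$ to $X_0$ does not depend on $j$.*
3. *If $I\ne\emptyset$, then $U_{I,j}$ is a face that contains neither $X_0$ nor $X_j$.*

*Proof.* For $i\neq j$, the marking $\mu_{F_{ij}}$ vanishes on $X_i$. For every $j$, its restriction to $X_0$ is the indicator function of $X_0\setminus X_i$. Finally, $U_{I,j}\subseteq F_{ij}$ for each $i\in I$, and $F_{ij}$ contains neither $X_0$ nor $X_j$ because distinct facets are incomparable. ∎

## 4 Counterexamples over Small Domains

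### 4.1 One Counterexample for All Positive Semirings

**Theorem 1.** *Let $H$ be a hypergraph with $c(H)>k$. There is a strictly $k$-wise consistent collection of bags over $H$ that uses at most $2k+1$ values and whose image over every positive semiring is a $k$-counterexample.*

*Proof.* We may assume that $H$ is critical. Take $\theta=k$. By Lemma 6, no ear is wide. Let $\Box,\lambda_1,\dots,\lambda_k$ be new symbols. For $I\subseteq[m]$ and $j\in[k]$, define a $V$-tuple by
$$t_{I,j}(a)=\begin{cases}\mu_{I,j}(a)&\text{if }a\notin U_{I,j},\\ \Box&\text{if }a\in U_{I,j}\cap X_0,\\ \lambda_j&\text{if }a\in U_{I,j}\setminus X_0.\end{cases}$$
These tuples use at most $(k+1)+k$ values per attribute.

Let $P_j$ be the bag that has one copy of $t_{I,j}$ for each $I$ of even size. Define $Q_j$ in the same way from the sets of odd size. Adding or removing $i$ changes the parity of $|I|$, so Part 1 of Lemma 8 gives
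$$P_j[X_i]=Q_j[X_i]\qquad\text{for all }i\in[m]\setminus\{j\}.\tag{1}$$
By Part 2 of Lemma 8, neither $P_j[X_0]$ nor $Q_j[X_0]$ depends on $j$. Define
$$T_0=\sum_{j\in[k]}Q_j,\qquad T_j=P_j+\sum_{j'\in[k]\setminus\{j\}}Q_{j'}\quad\text{for }j\in[k].$$
The collection consists of $R_0=T_1[X_0]$ and $R_i=T_0[X_i]$ for $i\in[m]$.

By (1) and the sentence after it, for each $j\in\{0,\dots,k\}$ we have $T_j[X_i]=R_i$ for all $i\ne j$. Any $k$ indices omit one of $0,\dots,k$. Thus the collection is strictly $k$-wise consistent, and so is its image over any $K$.

Suppose that its image over some $K$ had a global witness. The tuple $t_{\emptyset,1}[X_0]=(\Box,\dots,\Box)$ lies in $R_0'$. By Lemma 1, it extends to a $V$-tuple $t$ with $t[X_i]\in R_i'$ for all $i$. The marks of $t$ form a legal marking that vanishes on $X_0$. By Part 1 of Lemma 7, the tuple $t$ has no marks at all.

For each $i\in[m]$, we have $t[X_i]=t_{I,j}[X_i]$ for some $j\in[k]$ and some $I$ of odd size. There is no mark on $X_i$, so Part 3 of Lemma 8 gives $j\ne i$. Hence $t$ is constant on $X_i\setminus X_0$, with a value $\lambda_j$ such that $j\ne i$. Since $V\setminus X_0$ is connected, $t$ has one value $\lambda_j$ on all of it. Taking $i=j$ gives a contradiction, because $X_j\setminus X_0$ is not empty. ∎

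### 4.2 Semirings without Non-Zero Idempotents

**Theorem 2.** *Let $H$ be a hypergraph with $c(H)>k$. There is a strictly $k$-wise consistent collection of bags over $H$ that uses at most $9\lceil\sqrt k\,\rceil+8$ values and whose image over every positive semiring without non-zero idempotents is a $k$-counterexample.*

Again we may assume that $H$ is critical. Put $r=\lceil\sqrt k\,\rceil$ and $\theta=3r$. The proof needs three lemmas. The first two provide a replacement for the $k$ symbols $\lambda_j$, and the third deals with the wide ears.

**Addresses.** Choose $p,p'\in[m]$, not necessarily distinct, such that $O=X_0\cap X_p\cap X_{p'}$ is minimal under inclusion.

**Lemma 9.** *The set $V\setminus O$ is connected and stays connected when any one vertex is removed. Each $X_j$ with $j\in[m]$ has at least two vertices outside $O$.*

*Proof.* Suppose that $X_i\cap X_0\subseteq O$ for some $i\in[m]$. For every $i'\in[m]$, minimality gives $X_0\cap X_i\cap X_{i'}=O$. So in this case $O$ is contained in every facet.

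The set $V\setminus O$ is connected because $O$ is a face. Let $a\notin O$. If $O\cup\{a\}$ is a face, then its complement is connected too. Otherwise, $a\notin X_0$, and $O$ is not contained in every facet. By the first paragraph, every facet meets $X_0\setminus O$. Thus every vertex lies in, or has a neighbor in, the face $X_0\setminus O$. Hence $V\setminus(O\cup\{a\})$ is connected.

Now pick $a\in X_j\setminus X_0$. If $X_j\subseteq O\cup\{a\}$, then $O$ lies in every facet, again by the first paragraph. So $X_j$ is contained in every facet that contains $a$. This contradicts Lemma 4. ∎

A connected graph with at least two vertices and no cut vertex has an *$st$-numbering* [LEC67]. This is an ordering in which every vertex but the first has an earlier neighbor, and every vertex but the last has a later neighbor. Fix such an ordering of $V\setminus O$. All its prefixes and suffixes are connected.

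Take $r$ *left* symbols and $r$ further *right* symbols. Assign to the indices $j\in[k]$ distinct pairs $(u_j,v_j)$, each consisting of a left and a right symbol. An *address* is a $V$-tuple of one of the following two kinds, and each address has an *owner* in $[m]$.

- For $j\in[k]$, the *main address* $\tau_j$ has owner $j$. It equals $\Box$ on $O$. It equals $u_j$ on the prefix that ends with the first vertex of $X_j\setminus O$, and $v_j$ on the remaining suffix. By Lemma 9, both $u_j$ and $v_j$ occur in $\tau_j[X_j]$.
- Let $i\in\{p,p'\}$, and let $w$ be obtained from some $\tau_j[X_0]$ by changing zero or more entries to $\Box$. The *auxiliary address* $\langle w,i\rangle$ has owner $i$. It equals $w$ on $X_0$, and it equals a new symbol $\eta_i$ everywhere else.

Addresses use at most $2r+2$ symbols per attribute.

**Lemma 10.** *The following statements hold.*

1. *If an address has owner $j$, then so does every address that agrees with it on $X_j$.*
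2. *A $V$-tuple that agrees on each facet with some address is an address.*

*Proof.* For Part 1, the entries on $X_j\setminus X_0$ reveal whether an address is auxiliary and, if it is, who owns it. The main address $\tau_j$ is the only main address in which both $u_j$ and $v_j$ occur.

For Part 2, let $t$ be such a tuple. If some $\eta_i$ occurs in $t$, then it spreads over the connected set $V\setminus X_0$, and $t$ is an auxiliary address. Otherwise, $t$ agrees with a main address on each $X_i$ with $i\ge1$. These facets cover $V$ by Lemma 4, so $\Box$ occurs only on $O$. Hence $t$ agrees with a main address on $X_0$ as well.

If a vertex carries a left symbol in $t$, then its earlier neighbors carry the same symbol. So all left symbols in $t$ equal the symbol $u$ of the first vertex. Likewise, all right symbols equal the symbol $v$ of the last vertex. Some two adjacent vertices carry $u$ and $v$, so $(u,v)=(u_j,v_j)$ for a unique $j$. On every such pair of vertices, $t$ agrees with $\tau_j$. No such pair therefore lies inside the prefix, or inside the suffix, that defines $\tau_j$. Both sets are connected, so $t=\tau_j$. ∎

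**Signed Weights.** By Lemma 6, there are fewer than $2k/(3r)<r$ wide ears. Each wide ear $C_s$ has $|S_s|>3r$. We can thus choose pairwise disjoint three-element sets $B_s\subseteq S_s$, one for each wide ear. For $\phi:V\to\{0,1\}$, let
$$\nu(\phi)=(-1)^{|\{s\,:\,\phi\text{ is constant on }B_s\}|}.$$
Six of the eight assignments to a triple are not constant, so $\kappa=\sum_\phi\nu(\phi)$ is a positive integer. If $\phi$ agrees on two vertices of $B_s$, then flipping the third vertex changes the sign of $\nu(\phi)$.

The values of an attribute are of three kinds. A value is a *mark*, or an *idle* pair $(x,0)$ or $(x,1)$, or an *active* pair $(x,*)$, where $x$ is an address symbol. This makes at most
$$(3r+1)+3(2r+2)=9r+7$$
values, which is within the bound of Theorem 2.

Let $\tau$ be an address with owner $j$, let $I\subseteq[m]$, and let $\phi:V\to\{0,1\}$. We define two $V$-tuples, $y_{\tau,I,\phi}$ and $z_{\tau,I,\phi}$. At a vertex $a\in U_{I,j}$, both have the idle value $(\tau(a),\phi(a))$. At any other vertex $a$, the tuple $y_{\tau,I,\phi}$ has the mark $\mu_{I,j}(a)$, and $z_{\tau,I,\phi}$ has the active value $(\tau(a),*)$. Writing $\delta(t)$ for the indicator function of a tuple $t$, put
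$$g_\tau=\sum_{I,\phi}(-1)^{|I|}\,\nu(\phi)\,\bigl(\delta(y_{\tau,I,\phi})-\delta(z_{\tau,I,\phi})\bigr).\tag{2}$$

Let $Z$ be the set of all tuples $y_{\tau,I,\phi}$ and $z_{\tau,I,\phi}$ with $I\neq\emptyset$ that satisfy the following condition:
$$\text{if exactly two vertices of some }B_s\text{ are idle, then their bits differ.}\tag{3}$$
Each $g_\tau$ is supported on $Z$. Indeed, the terms of (2) with $I=\emptyset$ are zero. For fixed $\tau$ and $I$, the terms that produce a given tuple violating (3) cancel in pairs, by flipping $\phi$ at the third vertex of a violating triple.

Let $A_0$ be the set of $X_0$-tuples that have an active entry. For $j\in[m]$, let $A_j$ be the set of $X_j$-tuples that have an active entry, have no mark, and whose address symbols form $\tau[X_j]$ for some address $\tau$ with owner $j$. For a $V$-tuple $t$, let $\alpha(t)$ be $1$ if $t[X_0]\in A_0$, and $0$ otherwise. Let $\beta(t)$ be the number of $j\in[m]$ with $t[X_j]\in A_j$.

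**Lemma 11.** *Let $\tau$ be an address with owner $j$. The following statements hold.*

1. *We have $g_\tau[X_i]=0$ for $i\notin\{0,j\}$. The marginal $g_\tau[X_0]$ depends only on $\tau[X_0]$, and $g_\tau[X_j]$ depends only on $j$ and $\tau[X_j]$.*
2. *We have $\alpha(t)=\beta(t)$ for all $t\in Z$. Moreover, $\sum_t g_\tau(t)=0$ and $\sum_t\alpha(t)g_\tau(t)=\kappa$.*
3. *If $t$ agrees on each facet with some member of $Z$, then $\alpha(t)\le\beta(t)$.*

*Proof.* For Part 1, let $i\notin\{0,j\}$. By Part 1 of Lemma 8, the terms of (2) for $I$ and for $I\cup\{i\}$, where $i\notin I$, have opposite marginals on $X_i$. The claim about $X_0$ follows from Part 2 of Lemma 8. The claim about $X_j$ follows from the definition.

For Part 2, a tuple $y_{\tau,I,\phi}$ has no active entry, so $\alpha=\beta=0$ on it. If $I\ne\emptyset$, then $z_{\tau,I,\phi}$ has active entries on $X_0$ and on $X_j$, by Part 3 of Lemma 8. Together with Part 1 of Lemma 10, this gives $\alpha=\beta=1$ on it. Each term of (2) sums to zero, and
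$$\sum_t\alpha(t)g_\tau(t)=-\kappa\sum_{I\ne\emptyset}(-1)^{|I|}=\kappa.$$

For Part 3, assume that $\alpha(t)=1$. No member of $Z$ has both a mark and an active entry. So in $t$, no marked vertex is adjacent to an active one. In particular, the marks of $t$ form a legal marking that vanishes on $X_0$.

Suppose that this marking is non-zero. By Lemma 7, there is a wide ear $C_s$ that is entirely marked, while $W_{s-1}$ has no marks. Each vertex of $S_s$ lies in $W_{s-1}$ and has a neighbor in $C_s$. Hence all of $S_s$ is idle in $t$.

Let $b\in B_s$. Since $S_s$ is a minimal non-face, $S_s\setminus\{b\}$ is a face, and $t$ agrees on it with some $t'\in Z$. The idle vertices of $t'$ form a face by Part 3 of Lemma 8, so $b$ is not idle in $t'$. By (3), the other two vertices of $B_s$ have different bits in $t'$, and hence in $t$. This holds for all three choices of $b$, which is impossible.

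So $t$ has no marks. By Part 2 of Lemma 10, its address symbols form an address. Let $i$ be the owner of this address. On $X_i$, the tuple $t$ agrees with a member of $Z$, and by Part 1 of Lemma 10 this member is built from an address with owner $i$. By Part 3 of Lemma 8, not all of $X_i$ is idle. Thus $t[X_i]\in A_i$, and $\beta(t)\ge1$. ∎

*Proof of Theorem 2.* Let $w_0$ be the $X_0$-tuple $(\Box,\dots,\Box)$, and put $\Delta=g_{\langle w_0,p'\rangle}[X_0]$. Fix $j\in[k]$. Let $w=\tau_j[X_0]$, and let $w'$ be obtained from $w$ by changing all entries outside $X_p$ to $\Box$. Then $\langle w,p\rangle$ and $\langle w',p\rangle$ agree on $X_p$. Since $w$ equals $\Box$ on $O$, the addresses $\langle w',p'\rangle$ and $\langle w_0,p'\rangle$ agree on $X_{p'}$. Put
$$h_j=g_{\tau_j}-g_{\langle w,p\rangle}+g_{\langle w',p\rangle}-g_{\langle w',p'\rangle}+g_{\langle w_0,p'\rangle}.$$

We apply Part 1 of Lemma 11. On $X_0$, the first four terms cancel in consecutive pairs. On each $X_i$ with $i\ge1$, the last four terms cancel in consecutive pairs. Therefore
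$$h_j[X_0]=\Delta,\qquad h_j[X_i]=0\quad\text{for }i\in[m]\setminus\{j\}.$$

Let $T_0$ be a bag with support $Z$ whose multiplicities are so large that $T_j=T_0+h_j$ is non-negative for every $j\in[k]$. The collection consists of $R_0=T_0[X_0]+\Delta$ and $R_i=T_0[X_i]$ for $i\in[m]$. For each $j\in\{0,\dots,k\}$, we have $T_j[X_i]=R_i$ for all $i\ne j$. So the collection is strictly $k$-wise consistent. All its members have the same total multiplicity, and their supports consist of projections of members of $Z$.

Let $\sigma$ be the positive integer $\sum_t\alpha(t)T_0(t)$. By Part 2 of Lemma 11,
$$\sum_{x\in A_0}R_0(x)=\sigma+\kappa,\qquad \sum_{i\in[m]}\sum_{x\in A_i}R_i(x)=\sigma.\tag{4}$$

Suppose that the image of the collection over $K$ is globally consistent. Since the totals are equal, Lemma 2 gives a $\hat K$-relation $T$ whose marginals are exactly the images of the $R_i$. By Part 3 of Lemma 11, we have $\alpha\le\beta$ on the support of $T$. Put $c=\sum_{t\in T'}(\beta(t)-\alpha(t))\,T(t)$. Then (4) yields the following equation in $\hat K$:
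$$\sigma=\sum_t\beta(t)T(t)=\sum_t\alpha(t)T(t)+c=\sigma+\kappa+c.$$

Applying this equation $\sigma$ times gives $\sigma=\sigma+\sigma(\kappa+c)$. Since $\kappa\ge1$, the right-hand side has the form $2\sigma+c'$. The non-zero element $e=\sigma+c'$ then satisfies $e+e=(2\sigma+c')+c'=e$. Dividing by $e$ gives $1+1=1$ in $\hat K$. Hence $K$ has a non-zero idempotent. ∎

## 5 Lower Bounds and the Main Result

Both lower bounds use the graph $\Gamma_n$ of Example 1. The first rests on a counting argument in the style of [Dec92]. The second uses Helly's theorem, much as [ZG26] does for Bell experiments. By Lemma 2, we may work in both proofs with normalized relations over $\hat K$ and with strict consistency.

**Lemma 12.** *Assume that $K$ has a non-zero idempotent and that $2q+2\le k$. Then no $k$-counterexample of $K$-relations over $\Gamma_n$ uses at most $q$ values.*

*Proof.* Consider first a $k$-wise consistent collection of ordinary relations that uses at most $q$ values. Suppose that some tuple does not extend to a tuple of the join. By symmetry, let it be the tuple $(a,x)$ of the relation on $AM_1$.

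For each value $b$ of $B$, there is an index $l(b)$ such that no value of $M_{l(b)}$ is related to both $a$ and $b$, where for $M_1$ only the value $x$ is admitted. Take the relations that contain $M_1$ or some $M_{l(b)}$. There are at most $2q+2\le k$ of them, and $(a,x)$ does not extend to their join. This contradicts $k$-wise consistency. So the join is a global witness.

In general, we have $1+1=1$ in $\hat K$. The non-zero elements of $\hat K$ then form a lattice-ordered group in which the join is $+$. Every lattice-ordered group is distributive as a lattice [Bir67, Chapter XIII]. So $\hat K$ is a distributive lattice with least element $0$. By the prime ideal theorem, its elements are separated by lattice homomorphisms $h:\hat K\to\{0,1\}$ with $h(0)=0$.

Given strictly $k$-wise consistent $\hat K$-relations $R_i(X_i)$ that use at most $q$ values, put $T(t)=\bigwedge_iR_i(t[X_i])$. Each $h$ commutes with marginals. So the ordinary relations $h\circ R_i$ are $k$-wise consistent, and their join is $h\circ T$. By the first part of the proof, $h\circ T[X_i]=h\circ R_i$ for all $h$. Hence $T[X_i]=R_i$. ∎

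**Lemma 13.** *Assume that $K$ is cancellative and that $2q^2\le k$. Then no $k$-counterexample of $K$-relations over $\Gamma_n$ uses at most $q$ values.*

*Proof.* Consider first a $k$-wise consistent collection of probability distributions that uses at most $q$ values. Let $\Pi_l$ be the set of marginals on $AB$ of those distributions on $AM_lB$ that witness the two members containing $M_l$. These are convex subsets of a simplex of dimension at most $q^2-1$. Any $q^2$ of them intersect, because they involve at most $k$ members of the collection. By Helly's theorem, all of them have a common point. The corresponding distributions on the sets $AM_lB$ agree on $AB$, and repeated use of Lemma 1 combines them into a global witness.

Now consider strictly $k$-wise consistent bags $R_i$ that use at most $q$ values. They have equal totals, so by the previous paragraph they are the marginals of a non-negative real function. A feasible rational linear system has a rational solution. Hence, for some positive integer $N$, the bags $NR_i$ are strictly globally consistent.

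For general $K$, we use the theorem of Effros, Handelman, and Shen [EHS80] (see [Goo86, Chapter 3]). It states that a directed, unperforated, partially ordered abelian group with the Riesz refinement property is a direct limit of groups $\mathbb Z^d$ with the coordinatewise order.

Since $K$ is cancellative, so is $\hat K$. Thus $\hat K$ is the positive cone of its group of differences, which is directed. This group is unperforated, because we can divide by positive integers in $\hat K$. It has refinement, because an equation $a_1+a_2=b_1+b_2=s\ne0$ is refined by the elements $a_ib_j/s$.

A strictly $k$-wise consistent collection over $\hat K$, together with witnesses for its subcollections of size at most $k$, consists of finitely many elements of $\hat K$ that satisfy finitely many additive equations. These elements and equations lift along some additive map $\pi:\mathbb N^d\to\hat K$. Each of the $d$ coordinates of the lift is a strictly $k$-wise consistent collection of bags on the same sets of values. Choose one integer $N$ that works for all coordinates, and apply $\pi$ to the resulting witnesses. After division by $N$, we obtain a global witness over $\hat K$. ∎

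We can now assemble the main result. Recall that $q_K(k)$ is the least $q$ such that every hypergraph that carries a $k$-counterexample of $K$-relations carries one that uses at most $q$ values.

**Theorem 3.** *Let $K$ be a positive semiring and let $k\ge2$. For every hypergraph $H$, the following statements are equivalent.*

*(a) $c(H)\le k$.*

*(b) Every $k$-wise consistent collection of $K$-relations over $H$ is globally consistent.*

*(c) Every $k$-wise consistent collection of $K$-relations over $H$ that uses at most $2k+1$ values is globally consistent.*

*Moreover, the following bounds hold.*

1. *If $K$ has a non-zero idempotent, then $\lfloor k/2\rfloor\le q_K(k)\le2k+1$.*
2. *If $K$ has no non-zero idempotent, then $q_K(k)\le9\lceil\sqrt k\,\rceil+8$.*
3. *If $K$ is cancellative, then $\sqrt{k/2}<q_K(k)\le9\lceil\sqrt k\,\rceil+8$.*

*Proof.* Lemma 3 shows that (a) implies (b). Clearly (b) implies (c), and Theorem 1 shows that (c) implies (a). Thus $H$ carries a $k$-counterexample precisely when $c(H)>k$.

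The upper bounds now follow from Theorems 1 and 2, since a cancellative semiring has no non-zero idempotent. The graph $\Gamma_k$ has $c(\Gamma_k)=2k>k$, so it carries a $k$-counterexample. Lemmas 12 and 13, applied to this graph, give the lower bounds. ∎

For $k=2$, statement (b) is the local-to-global consistency property of [AK20]. Theorem 3 shows that this property remains independent of the semiring at every level $k$. The next result shows that the independence is lost once the number of values is fixed.

**Corollary 1.** *Suppose that $9\lceil\sqrt k\,\rceil+8\le q<\lfloor k/2\rfloor$, and consider collections over $\Gamma_k$ that use at most $q$ values. Then $k$-wise consistency implies global consistency for $K$-relations if and only if the positive semiring $K$ has a non-zero idempotent. In particular, the implication holds for ordinary relations and fails for probability distributions.*

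*Proof.* Combine Lemma 12 and Theorem 2. ∎

## 6 Concluding Remarks

Three questions remain open.

- Some positive semirings are not cancellative and yet have no non-zero idempotent. For them, Theorem 3 gives only the upper bound $O(\sqrt k)$. Is there such a semiring for which $q_K(k)$ grows more slowly, or is even bounded?

- Our counterexamples are strictly $k$-wise consistent, so they also apply to the strict consistency of bags studied in [AK21]. The proof of Lemma 13, however, needs the normalizing factor $N$. Can strict counterexamples for bags always be found with $o(\sqrt k)$ values?

- Both constructions sum over all subsets of $[m]$, so the witnesses they produce may be exponentially large in the size of the hypergraph. Can the same bounds on the number of values be attained with polynomially many tuples?
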